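# Efficiency–Reward Trade-Off in Queues with Dynamic Arrivals and Heavy-Tailed Service: A Phase Transition at Tail Index 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by service platforms in which a few jobs are far longer than the rest, we study a first-come first-served single server queue with a general service time $S$ of mean one. The operator chooses an arrival rate $\lambda\in[0,\lambda_{\max}]$, where $\lambda_{\max}>1$, and earns $F(\lambda)$. For exponential service, Qu and Varma showed that the least mean queue length at regret $\varepsilon$ is $\Theta(1/\sqrt\varepsilon)$ for smooth concave-like $F$, and $\Theta(\log(1/\varepsilon))$ for $F$ that is not concave-like. We ask how heavy the tail of $S$ must be before the curvature of $F$ stops mattering.

For every service distribution, we characterize the trade-off up to constant factors in regret and queue length. We do so for concave-like rewards with quadratic loss at capacity, and for non-concave-like rewards. If $\mathbb P(S>y)\sim cy^{-\alpha}$ and the loss is quadratic, the optimal queue length has order $\varepsilon^{-1/(2\alpha-2)}$ for $3/2<\alpha<2$, order $\varepsilon^{-1}\log^2(1/\varepsilon)$ at $\alpha=3/2$, and order $\varepsilon^{-(2-\alpha)/(\alpha-1)}$ for $1<\alpha<3/2$. In the last range, non-concave-like rewards give the same order, provided that shutting off arrivals carries a loss. The upper bounds use only the queue length. The lower bounds hold even if the operator sees the service times of all customers present.

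## 1 Introduction

Variability in job sizes is a basic source of delay. By the Pollaczek–Khinchine formula, the mean queue length of a first-come first-served (FCFS) $M/G/1$ queue depends on the service time only through its first two moments. If the variance is infinite, so is the mean queue length, at every positive load. An operator who adjusts demand through prices can keep the queue short by slowing arrivals after a long job, but gives up reward in doing so.

Qu and Varma [9] quantify this trade-off for exponential service. They minimize the mean queue length subject to the reward being within $\varepsilon$ of its fluid upper bound. Their answer depends on whether $F$ is *concave-like*, meaning that running at capacity is strictly better than any mixture of two other rates with the same mean. The optimum has order $1/\sqrt\varepsilon$ if it is, and order $\log(1/\varepsilon)$ if it is not. They also simulate Pareto service times of index $2.1$ and $2.5$, and find their fully dynamic policy robust.

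This suggests a question: *does the dichotomy survive heavy tails, and if not, where does it end?* One might expect it to end at tail index $2$, where the variance becomes infinite. We show that it ends at $3/2$.

### 1.1 Overview of Main Results and Contributions

Theorems 1 and 2 reduce the trade-off, for an arbitrary service distribution, to one scalar equation. Table 1 gives the solution for finite variance and for tails $\mathbb P(S>y)\sim cy^{-\alpha}$. The loss function $\ell$, defined in Section 4, is the gap between $F$ and its supporting line at capacity.

| Service time | $F$ not concave-like, $\ell(0)>0$ | $F$ concave-like, quadratic loss |
|---|---|---|
| $\mathbb E[S^2]<\infty$ | $\log(1/\varepsilon)$ | $\varepsilon^{-1/2}$ |
| $\alpha=2$ | $\log(1/\varepsilon)$ | $\varepsilon^{-1/2}\log(1/\varepsilon)$ |
| $3/2<\alpha<2$ | $\varepsilon^{-(2-\alpha)/(\alpha-1)}$ | $\varepsilon^{-1/(2\alpha-2)}$ |
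| $\alpha=3/2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}\log^2(1/\varepsilon)$ |
| $1<\alpha<3/2$ | $\varepsilon^{-(2-\alpha)/(\alpha-1)}$ | $\varepsilon^{-(2-\alpha)/(\alpha-1)}$ |

*Table 1: Order of the optimal mean queue length at regret $\varepsilon$, under FCFS with $\lambda_{\max}>1$.*

For quadratic loss, the constants in our characterization do not depend on the service distribution. The order-optimal policy is explicit and depends on that distribution through a single number. The square-root law holds if and only if the variance is finite.

For smooth rewards, Theorem 3 gives the exact leading constant at the critical index $3/2$. For an operator who observes the workload, it also gives the constant in every entry of order $\varepsilon^{-(2-\alpha)/(\alpha-1)}$.

Finally, for quadratic loss and $2<\alpha<3$, Proposition 1 shows that the fully dynamic policy of [9] is polynomially suboptimal. As $\varepsilon\to0$, it is beaten even by a suitably tuned two-rate policy.

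## 2 Literature Review

**Efficiency–Reward Trade-Offs.** The closest work is [9], whose formulation we adopt. Kim and Randhawa [7] identified the $n^{1/3}$ revenue loss of dynamic pricing in a queue of capacity $n$, and showed that two prices attain it up to a logarithmic factor. Bergquist and Elmachtoub [3] prove guarantees for static prices with a cutoff under exponential service. Square-root and logarithmic trade-offs appeared earlier in wireless power control, in the work of Berry and Gallager [4] and Neely [8]. These results do not cover infinite-variance service.

**State-Dependent $M/G/1$ Queues.** The steady state under a given policy is analyzed in [1] for queue-length-dependent rates and in [2] for workload-dependent rates. Our two lemmas rest on the standard level-crossing and rate-conservation arguments of that literature. We put them in a form that can be optimized over policies.

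**Heavy Tails.** Boxma and Cohen [5] derive heavy-traffic limits for uncontrolled queues with infinite variance. Jelenković [6] shows that single long jobs govern the loss rate of a finite buffer, which is the mechanism behind Proposition 1. A $3/2$ moment also appears, for a different reason, in the condition for finite mean delay in a lightly loaded two-server queue [10]. We know of no earlier characterization of the optimal trade-off in our model with infinite-variance service.

## 3 Notation

We write $\Lambda=\lambda_{\max}$ and use the convention $0\cdot\infty=0$. The relation $f\asymp g$ means $f=\Theta(g)$, and $f\sim g$ means $f/g\to1$.

Let $\mathcal C$ be the set of bounded, continuous, nondecreasing, concave functions on $[0,\infty)$, extended to $\infty$ by continuity. For $f\in\mathcal C$, the increment $f(x+y)-f(x)$ is nonincreasing in $x$. Replacing $y$ by $\sigma y$ multiplies it by at most $\max\{1,\sigma\}$.

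## 4 Model Description

A single non-idling FCFS server starts empty. Service times are i.i.d. copies of $S>0$, with $\mathbb E[S]=1$. Let $q(t)$ be the number of customers in the system, $n(t)=(q(t)-1)^+$ the number waiting, and $V(t)$ the workload. Throughout, $Y$ has density $\mathbb P(S>y)$ on $(0,\infty)$ and is independent of everything else. Thus
$$\mathbb E\int_0^S g(y)\,dy=\mathbb E[g(Y)],\qquad \mathbb E[Y]=\tfrac12\mathbb E[S^2].$$

An *informed policy* chooses a predictable arrival intensity $\lambda_t\in[0,\Lambda]$. It may use the entire past, including the service times of all customers who have arrived. Each new service time is independent of that past. A *queue-length policy*, the class studied in [9], has the form $\lambda_t=\lambda(q(t-))$.

The reward $F$ is continuous on $[0,\Lambda]$, with $F(0)=0$ and $\Lambda>1$. Its fluid bound $F^\star$ is the supremum of $\mathbb E[F(X)]$ over random $X\in[0,\Lambda]$ with $\mathbb E[X]\le1$. The regret and mean queue length of a policy are
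$$R=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(F^\star-F(\lambda_t)\big)dt,\qquad Q=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tq(t)\,dt.$$
Let $q^\star(\varepsilon)$ be the infimum of $Q$ over queue-length policies with $R\le\varepsilon$. Let $\hat q(\varepsilon)\le q^\star(\varepsilon)$ be the same infimum over informed policies.

As in [9], capacity is binding. That is, there is a multiplier $\kappa>0$ such that the *loss*
$$\ell(x):=F^\star+\kappa(x-1)-F(x)$$
is nonnegative on $[0,\Lambda]$. We consider two cases.

**Assumption 1 (concave-like, quadratic loss).** There are $a_0,a_1>0$ such that $\ell(x)\ge a_0(1-x)^2$ on $[0,1]$ and $\ell(x)\le a_1(1-x)^2$ on $[0,\Lambda]$.

This holds for every strictly concave $F$ with $F'(1)>0>F''(1)$. Among the smooth concave-like rewards of [9], it excludes only those whose tangent at $1$ touches $F$ again to the left of $1$.

**Assumption 2 (not concave-like).** There are $0\le x_2<1<x_1\le\Lambda$ with $\ell(x_1)=\ell(x_2)=0$.

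Here a mixture of $x_1$ and $x_2$ attains $F^\star$. The condition $\ell(0)>0$ in Table 1 says that shutting off arrivals is not part of any fluid optimum.

Our lower bounds follow from the first lemma below, and our upper bounds from the second. Both are proved in Appendix A.

**Lemma 1.** *For every informed policy with $Q<\infty$, there is a random pair $(\lambda,V)\in[0,\Lambda]\times[0,\infty]$ such that*
$$\mathbb E[\lambda]\le1,\qquad \mathbb E[\ell(\lambda)]+\kappa(1-\mathbb E[\lambda])\le R,\qquad \mathbb E[\lambda V]\le Q.\tag{1}$$
*Moreover, for every $f\in\mathcal C$ with $f(0)=0$ and every $v>0$,*
$$\mathbb E[f(V)]=\mathbb E[\lambda f(V+Y)],\tag{2}$$
$$\mathbb E[(1-\lambda)f(V)]\ge\Big(1-\frac R\kappa-\frac Qv\Big)\,\mathbb E[f(v+Y)-f(v)].\tag{3}$$

**Lemma 2.** *Let $r:[0,\infty)\to[0,\Lambda]$ be nonincreasing with $r(0)>0$. Consider either*

*(a) the queue-length policy $r(n(t-))$, where $r(x)<1$ for large $x$, or*

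*(b) the workload policy $r(V(t-))$, where $r(x)=0$ for large $x$.*

*Let $X$ be the steady-state value of $n$ in (a) and of $V$ in (b). Put $\lambda=r(X)$, and let $\sigma=\lambda$ in (a) and $\sigma=1$ in (b).*

*The idle probability is $\pi_0=1-\mathbb E[\lambda]$, and $R=\mathbb E[\ell(\lambda)]+\kappa\pi_0$. We have $Q\le1+\mathbb E[X]$ in (a) and $Q\le1+\mathbb E[\lambda X]$ in (b). For every $f\in\mathcal C$,*
$$\mathbb E\big[(1-\lambda)(f(X)-f(0))\big]\le\mathbb E\big[\lambda\,(f(X+\sigma Y)-f(X))\big].\tag{4}$$
*In particular, for every $K>0$,*
$$\mathbb E[(1-\lambda)\min\{X,K\}]\le\Lambda^2\,\mathbb E[\min\{Y,K\}].\tag{5}$$
*If $r=r_0>1$ on $[0,\tau)$, and $\theta>0$ satisfies $r_0\mathbb E[e^{-\theta r_0Y}]\ge1$, then*
$$\pi_0\le e^{-\theta\tau}.\tag{6}$$

## 5 Main Results: Efficiency–Reward Trade-Off

### 5.1 General Service Distributions

For $\varepsilon\in(0,1)$, let $\psi(z)=\min\{z,\sqrt z,1/\sqrt\varepsilon\}$. Define $B=B(\varepsilon)$ and $b=b(\varepsilon)$ by
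$$\mathbb E[\psi(Y/B)]=\sqrt\varepsilon,\qquad\qquad \mathbb E[\min\{Y/b,\,1/\varepsilon\}]=1.\tag{7}$$
As $B$ or $b$ increases, the left side decreases continuously to $0$, and it decreases strictly once it is below its supremum. Hence both solutions exist and are unique.

**Theorem 1.** *Under Assumption 1, let $\eta=\min\{\Lambda-1,1\}$ and $\varepsilon<\min\{\eta^2/16,\,4\kappa/a_0\}$. For every service distribution of mean one:*

*(i) every informed policy with $R\le a_0\varepsilon/16$ has $Q\ge B(\varepsilon)/16$;*

*(ii) the queue-length policy*
$$\lambda(q)=\Big(1+\sqrt\varepsilon\,\Big(\frac{16}{s}-\sqrt s\Big)\Big)^+,\qquad s=\frac{(q-1)^+}{B(\varepsilon)}+\frac{16\sqrt\varepsilon}{\eta},\tag{8}$$
*has $R\le182\max\{a_1,2\kappa/\eta\}\,\varepsilon$ and $Q\le501\,B(\varepsilon)$.*

The term $16/s$ pushes the queue away from zero at a rate proportional to $1/q$, an idea taken from the fully dynamic policy of [9]. The term $\sqrt s$ throttles arrivals slowly. They stop only when the queue has order $B/\varepsilon$, far above its mean.

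**Theorem 2.** *Under Assumption 2, let $D(\varepsilon)=\log(1/\varepsilon)+b(\varepsilon)\mathbf 1\{\ell(0)>0\}$. There are $c_0,C_0>0$, depending on $F$, $\Lambda$ and the law of $S$, such that for all small $\varepsilon$,*
$$\hat q(c_0\varepsilon)\ge c_0D(\varepsilon),\qquad q^\star(C_0\varepsilon)\le C_0D(\varepsilon).$$

Throughput maximization has $\ell\equiv0$, so it keeps its logarithmic trade-off under every service distribution. We prove Theorem 1 in Section 6 and Theorem 2 in Appendix B.

### 5.2 The Phase Transition

**Corollary 1.** *Both $q^\star$ and $\hat q$ have the orders in Table 1. Under Assumption 1, they are $\Theta(1/\sqrt\varepsilon)$ if and only if $\mathbb E[S^2]<\infty$.*

*Proof.* By (7), $B\to\infty$ as $\varepsilon\to0$, and $\mathbb E[\min\{Y,B\}]\le\sqrt\varepsilon B\le\mathbb E[Y]$. Hence $\sqrt\varepsilon B\to\mathbb E[S^2]/2\in(0,\infty]$. Also $b\le\mathbb E[Y]$. This gives the first row and the last claim.

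For a tail of index $\alpha\in(1,2]$,
$$\sqrt\varepsilon=\mathbb E[\psi(Y/B)]\asymp B^{1-\alpha}\int_{1/B}^\infty\psi(z)z^{-\alpha}dz.$$
In the last four rows of the table, the integral has order $\log B$, $1$, $\log(1/\varepsilon)$ and $\varepsilon^{\alpha-3/2}$, respectively. Similarly, $b=\mathbb E[\min\{Y,b/\varepsilon\}]$ has order $\log(b/\varepsilon)$ for $\alpha=2$ and $(b/\varepsilon)^{2-\alpha}$ for $\alpha<2$. Solving for $B$ and $b$ gives the entries. Their orders are unchanged when $\varepsilon$ is multiplied by a constant, so Theorems 1 and 2 apply. ∎

The threshold has a simple heuristic explanation. Charge $w$ per customer per unit time, and consider a long job that leaves a backlog of size $y$. With quadratic loss, draining it at speed $d$ costs about $(d^2+wy)\,y/d$. The best $d\le1$ gives $\sqrt w\,y^{3/2}$ for $y\le1/w$. A non-concave-like reward allows draining at a constant speed without loss, at a cost of only $wy^2$.

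In both cases, shutting off arrivals caps the cost at order $y$, and this cap takes over at $y\approx1/w$. When $\alpha<3/2$, jobs of that size dominate both average costs, so the advantage of free draining disappears.

### 5.3 Exact Constants

Define the least cost of draining one unit of work at congestion level $y$ by
$$\varphi(y)=\inf_{0\le x<1}\frac{\ell(x)+xy}{1-x},\qquad\text{and let}\qquad I=\int_0^\infty\varphi(y)\,y^{-\alpha}dy.$$

**Theorem 3.** *Let $F$ be continuously differentiable, and let $\mathbb P(S>y)\sim cy^{-\alpha}$ with $c>0$.*

*(i) Suppose that Assumption 1 holds and $1<\alpha<3/2$, or that Assumption 2 holds with $\ell(0)>0$ and $1<\alpha<2$. Then $0<I<\infty$, and*
$$\hat q(\varepsilon)\sim\frac{\alpha-1}{2-\alpha}\,\big((2-\alpha)\,c\,I\big)^{1/(\alpha-1)}\,\varepsilon^{-(2-\alpha)/(\alpha-1)}.$$

*(ii) Suppose that Assumption 1 holds, $F''(1)$ exists, and $\alpha=3/2$. Then*
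$$q^\star(\varepsilon)\sim\hat q(\varepsilon)\sim\frac{-F''(1)\,c^2}{2}\cdot\frac{\log^2(1/\varepsilon)}{\varepsilon}.$$

For example, if $\ell(x)=a(1-x)^2$, then $\varphi(y)=2\sqrt{ay}-y$ for $y\le a$, and $\varphi(y)=a$ otherwise. This gives
$$I=\frac{a^{2-\alpha}}{(\alpha-1)(2-\alpha)(3-2\alpha)},$$
which has a pole at the critical index. Theorem 3 is proved in Appendix C.

## 6 When $F$ Is Concave-Like

Throughout this section, $\delta=\sqrt\varepsilon<\eta/4$.

### 6.1 Proof of the upper bound in Theorem 1

The idea is to use the policy itself as the test function in (4).

First, $B\ge1$. Indeed, $Y$ has density at most $1$, so $\mathbb P(Y\ge1/2)\ge1/2$. If $B<1$, then $\mathbb E[\psi(Y/B)]\ge1/4>\delta$, contrary to (7).

Let
$$s(x)=\frac xB+\frac{16\delta}\eta,\qquad p(s)=\sqrt s-\frac{16}s,\qquad u(x)=\min\{1,\delta\,p(s(x))\}.$$
Then $u\in\mathcal C$ and $u(0)=4\delta^{3/2}\eta^{-1/2}-\eta\in[-\eta,-\eta/2]$. Policy (8) is the policy of Lemma 2(a) with $r=1-u$, and $0\le r\le1+\eta\le\min\{\Lambda,2\}$.

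For $y\le1$, we have $p(s+y)-p(s)\le y\big(\tfrac12s^{-1/2}+16s^{-2}\big)$. For $y\ge1$, we have $p(s+y)-p(s)\le\sqrt y+16/s$. Both bounds are at most $17(1+s^{-2})\min\{y,\sqrt y\}$. Since the increments of $u$ are also at most $2$,
$$u(x+y)-u(x)\le17\,\delta\,\big(1+s(x)^{-2}\big)\,\psi(y/B).$$
Apply (4) with $f=u$, and write $s=s(X)$. Using $\lambda\max\{1,\lambda\}\le4$ and (7), we obtain
$$\mathbb E[u(X)^2]+\frac\eta2\pi_0\le68\,\varepsilon\,\big(1+\mathbb E[s^{-2}]\big).\tag{9}$$

Let $K$ be the least integer with $u(K)=1$, so that $X\le K$. We claim that
$$\frac{u(X)^2}{\varepsilon}\ge\frac s5+\frac{128}{s^2}-32.\tag{10}$$
If $X<K$, the left side equals $s-32s^{-1/2}+256s^{-2}$. Then (10) follows from $32s^{-1/2}\le32+128s^{-2}$.

If $X=K$, the left side equals $1/\varepsilon$. Since $\delta p(4/\varepsilon)=2-4\delta^3\ge1$, we have $s(K-1)<4/\varepsilon$. Hence $s(K)\le4/\varepsilon+1/B\le5/\varepsilon$. Also $s(K)\ge1/\varepsilon\ge2$, so $128\,s(K)^{-2}\le32$. This proves (10).

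Combining (9) and (10) gives
$$\tfrac15\mathbb E[s]+60\,\mathbb E[s^{-2}]\le100.$$
Therefore $Q\le1+B\,\mathbb E[s]\le501B$. Moreover $\mathbb E[s^{-2}]\le5/3$, so the right side of (9) is at most $182\varepsilon$. The regret bound follows from $R\le a_1\mathbb E[u(X)^2]+\kappa\pi_0$. ∎

### 6.2 Proof of the lower bound in Theorem 1

Suppose that $R\le a_0\varepsilon/16$ and $Q\le B/16$. Then $R\le\kappa/4$. Apply (3) with $f(x)=\psi(x/B)$ and $v=B/4$.

The increment $\psi(1/4+y)-\psi(1/4)$ equals $\psi(y)$ for $y\le3/4$, and is at least $\psi(y)-1/4$ otherwise. In both cases it is at least $\psi(y)/2$. Thus (3) and (7) give
$$\mathbb E[(1-\lambda)f(V)]\ge\delta/4.$$

On the other hand, (1) and Assumption 1 give $\mathbb E[((1-\lambda)^+)^2]\le\varepsilon/16$. In particular, $\mathbb P(\lambda<1/2)\le\varepsilon/4$. Since $f(V)^2\le\min\{V/B,1/\varepsilon\}$,
$$\mathbb E[f(V)^2]\le\frac{2\,\mathbb E[\lambda V]}B+\frac{\mathbb P(\lambda<1/2)}\varepsilon\le\frac38.$$
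The Cauchy–Schwarz inequality now gives $\mathbb E[(1-\lambda)f(V)]\le(\delta/4)\sqrt{3/8}$, a contradiction. ∎

## 7 Discussion: The Cost of an Early Cutoff

For an integer parameter $N$, the fully dynamic policy of [9, Eq. (4)] satisfies
$$\lambda(q)\ge1\ \text{ for }q<N,\qquad\lambda(q)=0\ \text{ for }q\ge2N.\tag{11}$$
Under exponential service, this cutoff does not affect the order of the regret. Under heavy tails, a single long job fills the buffer and keeps it full.

**Proposition 1.** *Suppose that Assumption 1 holds and $\mathbb P(S>y)\sim cy^{-\alpha}$ with $2<\alpha<3$.*

*(i) Every queue-length policy that satisfies (11) for some $N$ and has $R\le\varepsilon$ has $Q=\Omega(\varepsilon^{-1/(\alpha-1)})$.*

*(ii) Some two-rate queue-length policy has $R\le\varepsilon$ and $Q=O\big(\sqrt{\log(1/\varepsilon)/\varepsilon}\big)$.*

The proof is in Appendix D. For the indices $2.5$ and $2.1$ simulated in [9], the exponents in (i) are $2/3$ and $10/11$, while the optimal exponent is $1/2$. The advantage over two rates seen in those simulations therefore reverses as $\varepsilon\to0$, when the two-rate policy is tuned to $\mathbb E[S^2]$. Policy (8) is order-optimal in both cases.

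## 8 Conclusion

We determined the order of the efficiency–reward trade-off in an FCFS queue with general service times, for rewards with quadratic loss and for non-concave-like rewards. Power-law tails produce two thresholds. The square-root law ends at index $2$. When shutting off arrivals carries a loss, the curvature of the reward stops affecting the order below index $3/2$.

Our exact constants do not cover every case. In particular, they do not cover quadratic loss with $3/2<\alpha<2$, or queue-length policies in the setting of Theorem 3(i).

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 1

Choose $T_j\to\infty$ with $\mathbb E[q(T_j)]\le Q+1$. Splitting each service time at a level $K$ gives
$$\mathbb E[V(T)]\le K\,\mathbb E[q(T)]+\Lambda T\,\mathbb E[(S-K)^+].$$
Since $K$ is arbitrary, $\mathbb E[V(T_j)]/T_j\to0$.

Take $t$ uniform on $[0,T_j]$. Let $(\lambda,V)$ be a subsequential weak limit of $(\lambda_t,V(t))$ on the compact space $[0,\Lambda]\times[0,\infty]$. The regret bound in (1) follows from the continuity of $F$.

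Let $f$ be continuous on $[0,\infty]$, and put $h(v)=\int_0^vf$. An arrival that finds workload $v$ increases $h(V)$ by $\mathbb E[f(v+Y)]$ on average. Hence
$$\mathbb E[h(V(T))]=\mathbb E\int_0^T\Big(\lambda_tf(V(t)+Y)-f(V(t))\mathbf 1\{V(t)>0\}\Big)dt.$$
The left side is $o(T_j)$ at $T=T_j$. Taking $f\equiv1$ gives $\mathbb E[\lambda]\le1$. If $f(0)=0$, the indicator can be dropped, and passing to the limit gives (2).

Under FCFS, a customer arriving at time $t$ waits $V(t-)$. The sum of $\min\{V(t-),K\}$ over arrivals in $[0,T]$ is therefore at most $\int_0^{T+K}q(t)\,dt$. This gives $\mathbb E[\lambda\min\{V,K\}]\le Q$. Letting $K\to\infty$ completes (1).

By (2), $\mathbb E[(1-\lambda)f(V)]=\mathbb E[\lambda(f(V+Y)-f(V))]$. Restrict the right side to $\{V\le v\}$ and use concavity. Since (1) gives $\mathbb E[\lambda\mathbf 1\{V\le v\}]\ge1-R/\kappa-Q/v$, we obtain (3). ∎

### A.2 Proof of Lemma 2

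The system regenerates whenever it empties, and the number of customers in a cycle has finite mean. In (a), this follows from Foster's criterion for the queue length at departures. In (b), suppose $r=0$ beyond $K$. After any arrival, the system then empties before the next arrival with probability at least $e^{-\Lambda K}$.

By Wald's identity, cycles have finite mean length. Long-run averages therefore equal steady-state expectations. The busy fraction is $\mathbb E[\lambda]$, which gives the formulas for $\pi_0$ and $R$. The bounds on $Q$ follow from $q\le n+1$ in (a) and from Little's law in (b).

To prove (4), we may assume $f(0)=0$. It then suffices to show that
$$\mathbb E[f(X)]\le\mathbb E[\lambda f(X+\sigma Y)].\tag{12}$$
In (b), this holds with equality, by the computation of A.1 applied over one cycle.

In (a), regard a customer who finds the system empty as joining the waiting line and leaving it at once. Upcrossings and downcrossings between $x$ and $x+1$ balance in each cycle. So services that begin with $x$ customers left waiting occur at the same rate as arrivals that find $x$ waiting, namely $r(x)\mathbb P(X=x)$.

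During such a service, $n$ is a pure birth process with rates at most $r(x)$, run for an independent time $S$. By Jensen's inequality, the expected integral of $f(n)$ over the service is at most
$$\mathbb E\int_0^Sf(x+r(x)t)\,dt=\mathbb E[f(x+r(x)Y)].$$
Multiplying by $r(x)\mathbb P(X=x)$ and summing over $x$ gives (12).

Inequality (5) follows from (4) with $f(x)=\min\{x,K\}$. With $f(x)=1-e^{-\theta x}$, inequality (4) becomes
$$\pi_0\le\mathbb E\big[e^{-\theta X}(1-\lambda e^{-\theta\sigma Y})\big].$$
On $\{X<\tau\}$ we have $\lambda=r_0$ and $\sigma\le r_0$, so this event contributes at most $0$. Its complement contributes at most $e^{-\theta\tau}$. This proves (6). ∎

## Appendix B. When $F$ Is Not Concave-Like: Proof of Theorem 2

**Upper bound.** Fix $\theta>0$ with $x_1\mathbb E[e^{-\theta x_1Y}]\ge1$, which is possible because $x_1>1$. Let $\tau=\theta^{-1}\log(1/\varepsilon)$. We use Lemma 2(a) with $r=x_1$ on $[0,\tau)$, so that $\pi_0\le\varepsilon$ by (6).

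If $\ell(0)=0$, set $r=0$ elsewhere. Then $R\le\kappa\varepsilon$ and $Q\le\tau+2$.

If $\ell(0)>0$, let $K=\lceil(b+\tau)/\varepsilon\rceil$. Set $r=x_2$ on $[\tau,K)$ and $r=0$ on $[K,\infty)$. Since $K\ge b/\varepsilon$, equation (7) gives $\mathbb E[\min\{Y,K\}]\le\varepsilon K$. Also $X\le K$ and $(1-r(x))x\ge(1-x_2)x-\Lambda\tau$. Hence (5) yields
$$(1-x_2)\,\mathbb E[X]\le\Lambda\tau+\Lambda^2\varepsilon K\le2\Lambda^2\varepsilon K.$$
Thus $Q=O(b+\tau)$. By Markov's inequality, $R=\ell(0)\mathbb P(X=K)+\kappa\pi_0=O(\varepsilon)$.

**Lower bound.** Assume $R\le\kappa/4$ and $Q<\infty$. Apply (2) with $f(x)=1-e^{-2\Lambda x}$. Since $\mathbb E[e^{-2\Lambda Y}]\le1/(2\Lambda)$,
$$\frac R\kappa\ge1-\mathbb E[\lambda]=\mathbb E\big[e^{-2\Lambda V}(1-\lambda e^{-2\Lambda Y})\big]\ge\tfrac12\mathbb E[e^{-2\Lambda V}].$$
By (1), $\Lambda\,\mathbb P(V\le4Q)\ge\mathbb E[\lambda]-1/4\ge1/2$. Therefore $R\ge\kappa e^{-8\Lambda Q}/(4\Lambda)$, which gives the logarithmic term.

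Now let $\ell(0)>0$, and choose $x_0\in(0,1)$ with $\ell\ge\ell(0)/2$ on $[0,x_0]$. Suppose that $R\le\ell(0)\varepsilon/16$ and $Q\le x_0b/16$. Take $f(x)=\min\{x/b,1/\varepsilon\}$ and $v=b/(2\varepsilon)$, so that $f(v+y)-f(v)\ge f(y)/2$. By (3), (7) and (1),
$$\frac14\le\mathbb E[(1-\lambda)f(V)]\le\mathbb E[f(V)]\le\frac Q{x_0b}+\frac{\mathbb P(\lambda<x_0)}\varepsilon\le\frac1{16}+\frac18.$$
This contradiction gives the term $b(\varepsilon)$. ∎

## Appendix C. Proof of Theorem 3

Let $\beta=\alpha-1$. Define $\Gamma(w)=cIw^\beta$ in case (i). In case (ii), define $\Gamma(w)=c\sqrt{aw}\log(1/w)$, where $a=-F''(1)/2$. We first show that the optimal value of $R+wQ$ is asymptotic to $\Gamma(w)$ as $w\to0$. We then convert this into the constrained statement.

**Step 1: Properties of $\varphi$.** As an infimum of nondecreasing affine functions, $\varphi$ is concave and nondecreasing. For $y>0$ the infimum is attained, and $0<\varphi(y)\le\ell(0)$.

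As $y\to0$, the choice $x=1-\sqrt y$ gives $\varphi(y)=O(\sqrt y)$ under Assumption 1. The choice $x=x_2$ gives $\varphi(y)=O(y)$ under Assumption 2. Hence $\varphi\in\mathcal C$, $\varphi(0)=0$, and $0<I<\infty$ in case (i).

In case (ii), the bound $\ell(x)\ge a_0(1-x)^2$ forces the minimizers to tend to $1$ as $y\to0$. Since $\ell(x)\sim a(1-x)^2$ there, $\varphi(y)\sim2\sqrt{ay}$.

Let $\xi(y)$ be a minimizer for $y>0$. It is nonincreasing in $y$, because the coefficient $x/(1-x)$ of $y$ is strictly increasing in $x$. Also $\xi(y)=0$ once $y$ exceeds the Lipschitz constant of $\ell$.

**Step 2: The cost of one job.** Put $\Delta_w(z)=\mathbb E[\varphi(z+wY)-\varphi(z)]$. We claim that
$$\Delta_w(z)\sim\Gamma(w)\tag{13}$$
whenever $z=z(w)\to0$ in case (i), and whenever $z=w^{1/2+o(1)}$ in case (ii).

The function $g(y)=y^\alpha\mathbb P(S>y)$ is bounded and tends to $c$, and
$$\Delta_w(z)=w^\beta\int_0^\infty\big(\varphi(z+y)-\varphi(z)\big)\,g(y/w)\,y^{-\alpha}dy.$$
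The increment is nonnegative and lies between $\varphi(y)-\varphi(z)$ and $\varphi(y)$. Case (i) follows by dominated convergence.

In case (ii), the increment is also at most $y\varphi(z)/z$, so the range $y\le z$ contributes $O(1)$ to the integral. On $y\ge z$, we have $g(y/w)\to c$ uniformly. Moreover,
$$\varphi(z)\int_z^\infty y^{-3/2}dy=O(1),\qquad\int_z^\infty\varphi(y)y^{-3/2}dy\sim2\sqrt a\log\frac1z\sim\sqrt a\log\frac1w.$$
This proves (13).

**Step 3: Lower bound.** For all $x\in[0,\Lambda]$ and $y\in[0,\infty]$, we have $(1-x)\varphi(y)\le\ell(x)+xy$. Consider any informed policy with $R+wQ\le\Gamma(w)$. Apply (1) and (3) with $f(x)=\varphi(wx)$ and $v=z/w$, where $z=\Gamma(w)\log(1/w)$. Then
$$R+wQ\ge\Big(1-\frac{\Gamma(w)}\kappa-\frac1{\log(1/w)}\Big)\Delta_w(z).$$
By (13), uniformly over all informed policies,
$$R+wQ\ge(1-o(1))\,\Gamma(w).\tag{14}$$

**Step 4: Upper bound.** We choose $k,\theta,\zeta>0$ such that
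$$(1+k)\,\mathbb E[e^{-\theta(1+k)Y}]\ge1,\qquad\theta\zeta=w\log(1/w).$$

- Under Assumption 2, take $k=x_1-1$ and fix $\theta$ as in Appendix B. Then $\zeta\asymp w\log(1/w)$.
- Under Assumption 1, take $k=\sqrt\zeta$ and $\theta=c_1k^{1/\beta}$. Since $1-\mathbb E[e^{-tY}]=O(t^\beta)$, the first condition holds for a small constant $c_1$. The second determines $\zeta\asymp(w\log(1/w))^{2\beta/(2\beta+1)}$.

In every case of the theorem, $\zeta=o(\Gamma(w))$, relation (13) applies with $z=\zeta$, and $\ell(1+k)+k\varphi(2\zeta)=O(\zeta)$. Define
$$f(x)=\varphi(\zeta+wx),\qquad r(x)=\begin{cases}1+k,&x<\zeta/w,\\ \xi(\zeta+wx),&x\ge\zeta/w.\end{cases}$$
The function $r$ is nonincreasing and vanishes from some integer $K=O(1/w)$ onward. For every $x\ge0$,
$$\ell(r(x))+wx\,r(x)\le(1-r(x))f(x)+O(\zeta).$$
For $x\ge\zeta/w$, this follows from the definition of $\xi$. For $x<\zeta/w$, it follows from the bound on $\ell(1+k)+k\varphi(2\zeta)$.

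For either policy in Lemma 2, inequality (6) gives $\pi_0\le w$. Take expectations in the last display, and use (4), concavity and $\mathbb E[\lambda]\le1$. This gives
$$R+w\,\mathbb E[\lambda X]\le\bar\sigma\,\Delta_w(\zeta)+O(\zeta+w),$$
where $\bar\sigma=1$ for the workload policy and $\bar\sigma=1+k$ for the queue-length policy. The workload policy therefore satisfies $R+wQ\le(1+o(1))\Gamma(w)$.

In case (ii), the queue-length policy satisfies the same bound. Indeed, $k\to0$, and (5) gives
$$w\,\mathbb E[(1-\lambda)X]\le\Lambda^2w\,\mathbb E[\min\{Y,K\}]=O(\sqrt w)=o(\Gamma(w)).$$

**Step 5: The constrained problem.** Let $(R_w,Q_w)$ be the performance of the workload policy in case (i), and of the queue-length policy in case (ii). Steps 3 and 4 give $R_w+wQ_w\sim\Gamma(w)$.

For fixed $\nu>0$, we have $\Gamma(\nu w)\sim\nu^\beta\Gamma(w)$. Applying (14) at $\nu w$ and subtracting gives
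$$(\nu-1)\,wQ_w\ge(\nu^\beta-1-o(1))\,\Gamma(w).$$
Letting $\nu\to1$ from both sides, we get $wQ_w\sim\beta\Gamma(w)$ and $R_w\sim(1-\beta)\Gamma(w)$.

Now choose $w=w(\varepsilon)\to0$ with $(1-\beta)\Gamma(w)=\varepsilon$. By (14), every informed policy with $R\le\varepsilon$ has $Q\ge(\beta-o(1))\Gamma(w)/w$.

Conversely, fix $\nu<1$. For small $\varepsilon$, the policy with parameter $\nu w$ has regret at most $\varepsilon$, and $Q_{\nu w}\sim\nu^{\beta-1}\beta\Gamma(w)/w$. Letting $\nu\uparrow1$ shows that the optimum is asymptotic to
$$\frac\beta{1-\beta}\cdot\frac\varepsilon w.$$
In case (i), $w=\big(\varepsilon/((2-\alpha)cI)\big)^{1/\beta}$. In case (ii), $w\sim\varepsilon^2/(ac^2\log^2(1/\varepsilon))$. Substituting these values completes the proof. ∎

## Appendix D. Proof of Proposition 1

**Part (i).** For small $\varepsilon$, the throughput is at least $1-\varepsilon/\kappa\ge1/2$. At most $2N$ customers arrive during one service. Given its length $S$, the expected time within it for which $\lambda\ge1/2$ is therefore at most $4N$. Hence
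$$\varepsilon\ge\frac{a_0}4\,\mathbb P(\lambda<1/2)\ge\frac{a_0}8\,\mathbb E[(S-4N)^+],$$
and so $N=\Omega(\varepsilon^{-1/(\alpha-1)})$. It remains to show that $Q=\Omega(N)$.

Let $m_x$ be the rate of services that begin with $x$ customers left waiting. As in A.2, it equals the rate of arrivals that find $x$ waiting. Thus $m_x\le\Lambda\,\mathbb P(n=x)$ and $\sum_xm_x\ge1/2$.

Let $A$ be Poisson with random mean $S$, and put $d_j=\mathbb P(A>j)$ for $j\ge0$. The sequence $d$ is a probability distribution with $d_1>0$ and finite mean $\mathbb E[S^2]/2$. Arrival rates are at least $1$ while $q<N$. So for $j\le x\le N-2$, a service that begins with $j$ waiting sees an arrival that finds $x$ waiting with probability at least $d_{x-j}$. Hence
$$m_x\ge\sum_{j\le x}m_j\,d_{x-j},\qquad0\le x\le N-2.$$

On this range, it follows that $m=z*U$ for a nonnegative sequence $z$, where $U=\sum_{i\ge0}d^{*i}$. All $U_j$ are positive and finite, and the renewal theorem gives $U_j\to2/\mathbb E[S^2]$. Thus $c_2:=\inf U/\sup U>0$, and $m_x\ge c_2m_j$ whenever $j\le x\le N-2$.

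With $M=\lfloor(N-1)/2\rfloor$, we get $\sum_{x\ge M}m_x\ge c_2\sum_{x<M}m_x$. Therefore $\mathbb P(n\ge M)\ge c_2/(2\Lambda(1+c_2))$, which gives $Q=\Omega(N)$.

**Part (ii).** We adapt the two-rate policy of [7, 9]. Let $L=\log(1/\varepsilon)$, and set
$$k_1=\sqrt{\varepsilon L},\qquad k_2=\sqrt{\varepsilon/L},\qquad\theta=\frac{k_1}{4\mathbb E[Y]},\qquad\tau=\frac L\theta.$$
Use Lemma 2(a) with $r=1+k_1$ on $[0,\tau)$ and $r=1-k_2$ elsewhere. The inequality $e^{-t}\ge1-t$ verifies the hypothesis of (6), so $\pi_0\le\varepsilon$. Since $\lambda$ takes only these two values,
$$\mathbb E[(1-\lambda)^2]=k_1k_2+(k_2-k_1)\pi_0\le\varepsilon.$$
Hence $R\le(a_1+\kappa)\varepsilon$.

Letting $K\to\infty$ in (5), and using $\mathbb E[1-\lambda]\ge0$, gives
$$k_2\,\mathbb E[(X-\tau)^+]\le\mathbb E[(1-\lambda)(X-\tau)]\le\Lambda^2\,\mathbb E[Y].$$
Thus $Q=O(\tau+1/k_2)=O(\sqrt{L/\varepsilon})$. Rescaling $\varepsilon$ by a constant completes the proof. ∎
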